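# Mixture-Greedy as a Pólya Urn: How Much Kernel Diagonal Does the Vendi Score Need to Explore?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-Greedy selects among generative models by repeatedly sampling from the mixture with the best empirical diversity score. Its known guarantee for the Vendi score needs a long warm start and generators with nearly private feature directions. We ask what the *diagonal* of the kernel matrix contributes to exploration. Replace the Gram matrix $K$ by $K+\lambda I$, as high-dimensional embedding noise does automatically. We show that the algorithm becomes a weighted Pólya urn. Although the ridge favors arms that have already been sampled, it prevents starvation. With $d$-dimensional features, one initial sample per arm and bounded ridges $\lambda_t$, regret is almost surely sublinear on every instance **if and only if**
$$\sum_t t^{-1}\exp\big(-W((d-1)/e)/\lambda_t\big)=\infty,$$
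where $W$ is the Lambert function. The critical ridge, of order $1/\log\log t$, gives almost-sure regret $T^{o(1)}$ on all nondegenerate instances. A constant ridge has worst-case expected regret $\Theta(T/\log T)$. The mechanism singles out the Vendi score among the Rényi diversity scores: with a constant ridge, higher orders can starve the best arm and lower orders freeze at a random mixture.

## 1 Introduction

A mixture of pretrained generators can be more diverse than each of its components. Learning the best mixture from samples is a bandit problem, which Rezaei et al. (2025) addressed with upper confidence bounds (UCB). Dibaei Nia and Farnia (2026) found that dropping the bonus works better in experiments, and they attribute the success of this *Mixture-Greedy* rule to the geometry of the score. For log-Vendi they give a high-probability $\widetilde O(\sqrt T)$ regret bound. It assumes that each generator has a feature direction that the others almost never use, and that the warm start is long enough to reveal these directions.

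That analysis sees the data only through $d\times d$ feature covariances. However, the Gram matrix of a low-dimensional signal observed in high-dimensional noise is approximately a rescaled signal matrix plus a multiple of the identity (El Karoui, 2010). Each sample, rather than each generator, then has a private direction. This leads to our question: *does the extra diagonal make the greedy rule explore, and how much of it is needed?*

One would expect it to hurt. An arm with more samples has more private directions, so it looks more diverse and is sampled again. We show that the ridge does act as a penalty for departing from past sampling frequencies. For the von Neumann entropy, though, this penalty is exactly a Kullback–Leibler divergence. It keeps the probability of a neglected arm at order $1/t$, and the harmonic series diverges. Our contributions are the following.

- Proving an exact urn representation of Mixture-Greedy and a sharp lower bound on its weights, valid for every data set.
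- Characterizing the ridge sequences that make it consistent, with no innovation, interiority or warm-start condition, in finite and infinite dimension.
- Deriving almost-sure regret exponents and the exact worst-case order of regret.
- Showing that, with a constant ridge, no other Rényi order is consistent.

## 2 Related Work

**Online selection of generators.** Hu et al. (2025) identify the best single generator, and Rezaei et al. (2025) learn mixtures for quadratic scores. The algorithm and the regret studied here are those of Dibaei Nia and Farnia (2026), the closest earlier work. The Vendi score is due to Friedman and Dieng (2023), its order-two version RKE to Jalali et al. (2023), and the general orders to Pasarkar and Dieng (2024).

**Greedy and regularized bandits.** Slivkins et al. (2025) characterize the success of greedy play under finite reward structures. Our counterexample follows the standard pattern that they also use, in which an unlucky warm start hides a good arm. Zhou et al. (2026) add pseudo-observations, which make lock-in rarer without removing it. Fontaine et al. (2019) study KL regularization toward a fixed policy. In our setting the reference is the algorithm's own history, and regret is measured in the unregularized score. Singh et al. (2000) obtain exploration from non-summable Boltzmann probabilities, for which the critical temperature has order $1/\log t$ (see also Cesa-Bianchi et al., 2017).

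**Urns and proximal methods.** Lamberton et al. (2004) give infallibility criteria for the linear reward–inaction scheme. We borrow three standard tools: logarithms of urn counts as potentials (see Pemantle, 2007), Lyapunov functions with finitely many critical values (Benaïm, 1999), and the entropic proximal inequality (Chen and Teboulle, 1993).

**High-dimensional kernel matrices.** The implicit ridge is due to El Karoui (2010), and Liang and Rakhlin (2020) use this effect to explain ridgeless regression. We are not aware of earlier work connecting it to exploration.

## 3 Preliminaries

### 3.1 Kernel-based scores

Samples are represented by unit feature vectors $\phi\in\mathbb R^d$, with $d\ge2$. An *instance* consists of $m\ge2$ arms, each producing an independent i.i.d. stream of such vectors. Let $S_i=\mathbb E_i[\phi\phi^\top]$, and let $S_\alpha=\sum_i\alpha_iS_i$ for $\alpha$ in the simplex $\Delta_m$. With $H(S)=-\operatorname{Tr}S\log S$, the log-Vendi score is the concave function $V(\alpha)=H(S_\alpha)$. Its maximum is $V^\star$, attained at $\alpha^\star$.

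### 3.2 Online selection

The learner starts with $M\ge1$ samples per arm. All results hold for every fixed $M$, including $M=1$. At round $t$ it chooses $\alpha_t\in\Delta_m$ and draws one sample from arm $I_t\sim\alpha_t$. Put
$$r_t=V^\star-V(\alpha_t),\qquad \mathrm{Reg}_T=\sum_{t\le T}r_t .$$
The learner is *consistent* on an instance if $\mathrm{Reg}_T/T\to0$ almost surely.

Before round $t$ the learner holds $n_{t,i}$ samples of arm $i$, and $N_t=mM+t-1$ in total. The frequencies are $x_t=n_t/N_t$. The empirical versions of $S_i$ and $S_\alpha$ are $\widehat S_i$ and $\widehat S_\alpha$. We drop $t$ when the round is fixed.

## 4 Methodology: Mixture-Greedy with a ridge

Let $K$ be the Gram matrix of the pooled samples. Let $D_\alpha$ be the diagonal matrix giving weight $\alpha_i/n_i$ to each sample of arm $i$. For a deterministic sequence $\lambda_t\in[0,\Lambda]$, the algorithm plays
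$$\alpha_t\in\arg\max_{\alpha\in\Delta_m}H(\rho_t(\alpha)),\qquad \rho_t(\alpha)=\frac{D_\alpha^{1/2}(K+\lambda_tI)D_\alpha^{1/2}}{1+\lambda_t}.\tag{1}$$
Ties are broken by a fixed measurable rule. This is Mixture-Greedy run on the normalized kernel matrix $(K+\lambda_tI)/(1+\lambda_t)$.

Write $b_i=\lambda\alpha_i/n_i$, $b=\max_ib_i$ and $A(s)=\sum_i\alpha_i\widehat S_i/(s+b_i)$. Define
$$U(\alpha)=\int_0^\infty\Big[\log\det(I+A(s))-\log(1+1/s)\Big]ds,$$
$$g_i(\alpha)=\int_0^\infty\Big[\frac{s}{(s+b_i)^2}\operatorname{Tr}\big(\widehat S_i(I+A(s))^{-1}\big)-\frac1{1+s}\Big]ds,$$
and $J_b(S)=\int_0^b\log\det(I+S/s)\,ds$.

**Proposition 1 (Urn representation).** *The function $U$ is concave. Up to a term independent of $\alpha$,*
$$(1+\lambda)H(\rho(\alpha))=U(\alpha)-\lambda\,\mathrm{KL}(\alpha\|x).\tag{2}$$
*Moreover,*
$$0\le H(\widehat S_\alpha)-U(\alpha)\le J_b(\widehat S_\alpha)\le2\sqrt{db}.\tag{3}$$
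*If $\lambda>0$, the maximizer in (1) is unique, has positive entries, and satisfies*
$$\alpha_i\ \propto\ n_i\exp(g_i(\alpha)/\lambda).\tag{4}$$

*Proof.* See Appendix A.1.

Thus the algorithm is an urn in which each ball of color $i$ has weight $e^{g_i/\lambda}$. The same dynamics arises without any deliberate regularization.

**Proposition 2 (Noise supplies the ridge).** *Fix $\lambda>0$ and $T$. Replace each feature $\phi$ by $(\phi,\sqrt\lambda\,\xi)/\sqrt{1+\lambda}$, with $\xi$ independent and uniform on the unit sphere of $\mathbb R^{d'}$. Mixture-Greedy without a ridge on these features can be coupled with (1) for $\lambda_t\equiv\lambda$ so that their first $T$ arm choices agree with probability tending to one as $d'\to\infty$.*

*Proof.* See Appendix A.2.

## 5 Implicit exploration and regret

### 5.1 A sharp criterion for exploration

Let $c_d=W((d-1)/e)$, the positive solution of $ce^{c}=(d-1)/e$. We set $e^{-c/0}=0$ for $c>0$.

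**Theorem 1 (Sampling floor).** *For every data set, round and arm,*
$$\alpha_{t,i}\ge \frac{n_{t,i}}{N_t}\,e^{-c_d/\lambda_t}.$$
*The constant $c_d$ cannot be decreased.*

**Theorem 2 (Necessary and sufficient ridge).** *Consider the condition*
$$\sum_{t\ge1}t^{-1}e^{-c_d/\lambda_t}=\infty.\tag{5}$$

*(a) If (5) holds, then on every instance, almost surely, every arm is pulled infinitely often, $V(\alpha_t)\to V^\star$ and $V(x_t)\to V^\star$.*

*(b) If (5) fails, there is a two-arm instance on which, with positive probability, the optimal arm is never pulled after the warm start and regret is linear.*

In particular, $\lambda_t=c/\log\log(t+16)$ is consistent on all instances exactly when $c\ge c_d$. The next statement covers infinite-dimensional kernels such as the Gaussian.

**Corollary 1 (Infinite-dimensional features).** *Allow unit features in any separable Hilbert space. Algorithm (1) is consistent on all instances with $\max_iH(S_i)<\infty$ if and only if $\sum_tt^{-1}e^{-c/\lambda_t}=\infty$ for every $c>0$. Every constant positive ridge qualifies.*

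*Proofs.* See Appendix B.

### 5.2 Regret rates

We return to finite $d$ and work on the span of the ranges of the $S_i$. There $S^\star=S_{\alpha^\star}$ is invertible, since otherwise $V$ would have slope $+\infty$ toward the uniform mixture. The gaps $\Gamma_i=V^\star+\operatorname{Tr}(S_i\log S^\star)$ are nonnegative and vanish on $\mathcal A=\operatorname{supp}\alpha^\star$.

**Assumption 1 (Nondegeneracy).** The optimum $\alpha^\star$ is unique, and $\Gamma_i>0$ for all $i\notin\mathcal A$.

Boundary optima are allowed. Let $Q=-\nabla^2V(\alpha^\star)$ and $\|z\|_\star^2=\sum_{i\in\mathcal A}z_i^2/\alpha_i^\star$. Let $h$ be the minimum of $z^\top Qz/\|z\|_\star^2$ over nonzero $z$ supported on $\mathcal A$ with zero sum, and let $h=\infty$ if $|\mathcal A|=1$. Uniqueness forces $\sum_i z_iS_i\ne0$ for such $z$. Since $H$ has a negative definite Hessian, $h>0$.

**Theorem 3 (Almost-sure regret).** *Suppose that Assumption 1 and (5) hold, and that $0<\lambda_t\to\lambda_\infty\ge0$. Put $\theta_i=e^{-\Gamma_i/\lambda_\infty}$ for $i\notin\mathcal A$. Let $\theta$ be the largest $\theta_i$, or $0$ if $\mathcal A=[m]$, and let $\gamma=\lambda_\infty/(\lambda_\infty+h)$. Almost surely:*

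*(a) $n_{T,i}=T^{\theta_i+o(1)}$ for each $i\notin\mathcal A$.*

*(b) $\mathrm{Reg}_T\le T^{\max\{\theta,\,2\gamma-1\}+o(1)}$. If $\mathcal A\ne[m]$ and $\lambda_\infty\le h$, then $\mathrm{Reg}_T=T^{\theta+o(1)}$.*

*(c) If $\mathcal A=[m]$ and $\lambda_\infty<h$, then $\mathrm{Reg}_T=O(\log T\log\log T)$.*

So the single schedule $\lambda_t=c_d/\log\log(t+16)$ is consistent on every instance and has regret $T^{o(1)}$ on every nondegenerate one. Uniformly over instances, a constant ridge gives a much slower rate.

**Theorem 4 (Worst-case regret).** *Let $\lambda_t\equiv\lambda>0$. There are $c,C>0$, depending only on $(m,d,M,\lambda)$, such that for all large $T$,*
$$\frac{cT}{\log T}\le\sup_{\text{instances}}\mathbb E\,\mathrm{Reg}_T\le\frac{CT}{\log T}.$$

*Proofs.* See Appendix C.

### 5.3 Other Rényi orders

For $q\in(0,\infty)$ let $H_q(S)=(1-q)^{-1}\log\operatorname{Tr}S^q$, with $H_1=H$. Replace $H$ by $H_q$ both in (1) and in the regret. The case $q=2$ is RKE.

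**Theorem 5 (Only order one is consistent).** *With a constant ridge $\lambda\ge0$, the algorithm is consistent on every instance if and only if $q=1$ and $\lambda>0$. The failures are as follows.*

*(a) If $q>1$ or $\lambda=0$, the conclusion of Theorem 2(b) holds.*

*(b) If $q<1$ and $\lambda>0$, then on every instance $\alpha_t$ converges almost surely, and the law of its limit has full support in $\Delta_m$.*

*Proof.* See Appendix D.

## 6 Worked Examples

The values below come from the theorems, not from experiments.

**The threshold.** We have $c_2\approx0.278$ and $c_{1024}\approx4.44$.

**A boundary optimum.** Take $S_1=\operatorname{diag}(0.9,0.1)$ and $S_2=\operatorname{diag}(0.7,0.3)$. Then $\alpha^\star=(0,1)$ and $\Gamma_1=0.2\log(7/3)$. The exact regret exponents for $\lambda=1,\ 0.25,\ 0.1$ are about $0.84,\ 0.51,\ 0.18$.

**Disjoint generators.** If the $S_i$ have orthogonal ranges, then $V(\alpha)=\sum_i\alpha_i(H(S_i)-\log\alpha_i)$, so $h=1$. Every constant $\lambda\in(0,1)$ gives almost-sure regret $O(\log T\log\log T)$.

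**Innovation does not replace the ridge.** Let arm 1 emit $e_1,e_2$ with probabilities $3/4,1/4$, and let arm 2 emit $e_1,e_3$ with equal probabilities. Each arm has a private direction. Yet for $\lambda=0$ and any fixed $M$, the argument for Lemma 3 below shows that arm 2 is starved with positive probability. This is compatible with Dibaei Nia and Farnia (2026), whose $M$ depends on the horizon and the confidence level.

## 7 Conclusion and Limitations

The diagonal of the kernel matrix gives the Vendi score a source of exploration that works for arbitrary generators. We determined exactly how much diagonal is needed.

Theorems 2 and 3 are asymptotic, and the delay can be very long. With a constant ridge, a neglected arm can have probability about $Me^{-c_d/\lambda}/t$, so a tiny numerical jitter has no practical effect. Proposition 2 holds at a fixed horizon and does not give consistency at a fixed noise dimension. For $\lambda_\infty>h$ we have not shown that the exponent in Theorem 3(b) is attained. We assume exact maximization in (1), and we do not treat the Fréchet distance.

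## Appendix A: Proofs for Section 4

### A.1 Proof of Proposition 1

Write $K=\Phi\Phi^\top$ and $B=D_\alpha^{1/2}\Phi$, so that $R:=(1+\lambda)\rho=\lambda D_\alpha+BB^\top$. Since $B^\top(sI+\lambda D_\alpha)^{-1}B=A(s)$, Sylvester's identity gives
$$\log\det(I+R/s)=\log\det(I+\lambda D_\alpha/s)+\log\det(I+A(s)).\tag{6}$$
For $y\ge0$, direct integration gives
$$-y\log y=\int_0^\infty[\log(1+y/s)-y\log(1+1/s)]\,ds.$$
Apply this to the eigenvalues of $R$ and of $\lambda D_\alpha$, whose traces are $1+\lambda$ and $\lambda$. By (6),
$$-\operatorname{Tr}R\log R=U(\alpha)-\lambda\sum_i\alpha_i\log(\lambda\alpha_i/n_i),$$
which is (2).

The map $\alpha_i\mapsto\alpha_i/(s+\lambda\alpha_i/n_i)$ is concave, and $\log\det$ is concave and increasing. Hence $U$ is concave. Next,
$$\widehat S_\alpha/(s+b)\preceq A(s)\preceq\widehat S_\alpha/s.\tag{7}$$
Substituting the upper and lower bounds into $U$ gives $H(\widehat S_\alpha)$ and $H(\widehat S_\alpha)-J_b(\widehat S_\alpha)$ respectively. The last inequality in (3) follows from $\log(1+y)\le\sqrt y$ and $\operatorname{Tr}\widehat S_\alpha^{1/2}\le\sqrt d$.

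Let $\lambda>0$. Then (2) is strictly concave. Moving from a boundary point toward $x$, the term $-\mathrm{KL}$ has slope $+\infty$, while the finite concave function $U$ falls at most linearly. So the maximizer is interior. At interior points the integrand of $g_i$ is $O(\min\{1,s^{-2}\})$, locally uniformly in $\alpha$. We may therefore differentiate under the integral, and the derivative of $U$ along a zero-sum vector $v$ is $\sum_iv_ig_i$. The first-order condition is
$$\lambda\log(\alpha_i/x_i)=g_i-\mu\quad\text{for all }i,\tag{8}$$
for some $\mu$. This is (4). ∎

We record a consequence. For any $\beta\in\Delta_m$, concavity and (8) give
$$U(\beta)-U(\alpha)\le\lambda\sum_i\beta_i\log(\alpha_i/x_i)-\lambda\,\mathrm{KL}(\alpha\|x).$$
By Jensen's inequality, the maximizer therefore satisfies
$$\sum_i\beta_i\,\alpha_i/x_i\ge\exp\big((U(\beta)-U(\alpha))/\lambda\big).\tag{9}$$

### A.2 Proof of Proposition 2

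Use the same streams of $\phi$ in both runs, and suppose that the arm choices agree before round $t$. Distinct noise vectors satisfy $\mathbb E\langle\xi,\xi'\rangle^2=1/d'$. Hence the noisy Gram matrix converges in probability to $(K+\lambda I)/(1+\lambda)$. The objective is jointly continuous in the weights and the Gram matrix, and its limit has a unique maximizer. So the maximizers converge in probability. Couple the next arm choices maximally and use induction on $t\le T$. ∎

## Appendix B: Proofs for Section 5.1

### B.1 Proof of the floor in Theorem 1

The case $\lambda=0$ is trivial, so let $\lambda>0$. It suffices to treat an index $i$ minimizing $\alpha_i/x_i$. For this index $b_i=\min_jb_j$. Put $\bar g=\sum_j\alpha_jg_j$. Averaging (8) gives $\bar g-\mu=\lambda\mathrm{KL}(\alpha\|x)\ge0$, so
$$\lambda\log(\alpha_i/x_i)\ge-(\bar g-g_i).$$

Let $u=s+b_i$. Let $\sigma_k$ be the eigenvalues of $\widehat S_\alpha$, and let $p$ be the largest. Minimality of $b_i$ gives
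$$\sum_j\frac{s\,\alpha_j\widehat S_j}{(s+b_j)^2}\preceq\frac su A(s),\qquad A(s)\preceq\frac{\widehat S_\alpha}u .$$
The integrand of $\bar g-g_i$ is therefore at most
$$\frac su\Big[\operatorname{Tr}A(I+A)^{-1}-\frac1u\operatorname{Tr}\widehat S_i(I+A)^{-1}\Big]\le\frac su\sum_k\sigma_k\Big[\frac1{u+\sigma_k}-\frac1{u+p}\Big].$$
The last sum is nonnegative. Bound $s/u$ by $1$ and extend the integral to all $u>0$. This gives
$$\lambda\log(\alpha_i/x_i)\ge-\sum_k\sigma_k\log(p/\sigma_k)=-\big(H(\widehat S_\alpha)+\log p\big).\tag{10}$$

For fixed $p$, the entropy is largest when the other eigenvalues are equal. With $v=(1-p)/p$, it follows that
$$H(\widehat S_\alpha)+\log p\le\frac v{1+v}\log\frac{d-1}v.$$
The derivative of the right side has the sign of $\log((d-1)/v)-1-v$. So its maximum is at $v=c_d$, and the maximum value is $c_d$. ∎

The extremal matrix is
$$S^\circ=\frac1{1+c_d}\operatorname{diag}\Big(1,\frac{c_d}{d-1},\dots,\frac{c_d}{d-1}\Big).$$
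Its first entry $p^\circ$ is strictly the largest, and $H(S^\circ)+\log p^\circ=c_d$. We prove sharpness of the floor in B.4.

### B.2 Counts and gradients

Let $\ell_t=\sqrt{\log\log(t+16)/t}$. Let $S_{i,n}$ be the empirical matrix of the first $n$ samples of arm $i$.

**Lemma 1.** *Almost surely,*
$$\log n_{t,i}=\sum_{s<t}\frac{\alpha_{s,i}}{N_sx_{s,i}}+O(1),\qquad n_t=\sum_{s<t}\alpha_s+O(t\ell_t),\tag{11}$$
*and $\|S_{i,n}-S_i\|=O(\ell_n)$.*

*Proof.* We have $\sum_{s<t}\mathbf 1\{I_s=i\}/n_{s,i}=\sum_{k=M}^{n_{t,i}-1}1/k$. The martingale $\sum_s(\mathbf 1\{I_s=i\}-\alpha_{s,i})/n_{s,i}$ has second moment at most $\mathbb E\sum_s\mathbf 1\{I_s=i\}/n_{s,i}^2\le\sum_kk^{-2}$, so it converges. This proves the first claim. The others are the upper law of the iterated logarithm for martingales with bounded increments. ∎

**Lemma 2.** *Let $0<\lambda\le\Lambda$, let $\alpha$ be the maximizer, and suppose $\widehat S_\alpha\succeq\sigma I$. Put $\omega(u)=(2u/\sigma)(1+\log(1+1/u))$. Then*
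$$-\omega(b_i)\le g_i+\operatorname{Tr}(\widehat S_i\log\widehat S_\alpha)\le(b/b_i)\,\omega(b_i).\tag{12}$$
*Both bounds have absolute value at most $C(d,\Lambda)\,\sigma^{-1}w\log N$, where $w=\max_j\alpha_j/n_j$.*

*Proof.* We have
$$-\operatorname{Tr}(\widehat S_i\log\widehat S_\alpha)=\int_0^\infty\big[\operatorname{Tr}\widehat S_i(s+\widehat S_\alpha)^{-1}-(1+s)^{-1}\big]ds.$$
By (7), $s(s+\widehat S_\alpha)^{-1}\preceq(I+A)^{-1}\preceq(s+b)(s+\widehat S_\alpha)^{-1}$. So the first term in the integrand of $g_i$ is $\operatorname{Tr}\widehat S_i(s+\widehat S_\alpha)^{-1}$ times a factor between $1-2b_i/(s+b_i)$ and $1+b/(s+b_i)$. The trace is at most $1/(s+\sigma)$. Splitting at $s=1$ gives
$$\int_0^\infty\frac{ds}{(s+b_i)(s+\sigma)}\le\frac{1+\log(1+1/b_i)}\sigma,$$
which proves (12).

For the last claim, $b=\lambda w$, and the floor gives $b_i\ge\lambda e^{-c_d/\lambda}/N$. Hence $\lambda\log(1+1/b_i)\le\Lambda\log N+c_d+1$. ∎

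### B.3 Proof of Theorem 2(a)

By the floor, (5) and (11), every $n_{t,i}\to\infty$. By (3) and the law of large numbers,
$$\varepsilon_t:=\sup_\alpha|U_t(\alpha)-V(\alpha)|\to0.$$

*Step 1: the greedy mixture improves on $x_t$.* For $\nu\in\mathbb R^m$, let $x^\nu\in\Delta_m$ have entries proportional to $x_ie^{\nu_i}$. Define
$$P(x)=\sup_\nu\big[V(x^\nu)-\Lambda\mathrm{KL}(x^\nu\|x)\big]-V(x)\ \ge0 .$$
By (2),
$$V(\alpha_t)\ge V(x_t)+P(x_t)-2\varepsilon_t.\tag{13}$$
As a supremum of continuous functions, $P$ is lower semicontinuous.

Let $\mathcal C$ be the finite set of maximum values of $V$ over the faces of $\Delta_m$. If $V(x)\notin\mathcal C$, then $x$ does not maximize $V$ on the smallest face containing it. Moving a fraction $\tau$ toward a maximizer on that face gains at least a positive multiple of $\tau$, by concavity, and costs $O(\tau^2)$ in KL. Hence $P(x)>0$. By compactness, for each interval $[a,a']$ disjoint from $\mathcal C$ there is $\kappa>0$ with $P\ge\kappa$ on $\{a\le V\le a'\}$.

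*Step 2: $V(x_t)$ converges.* Suppose not. Choose such an interval, with $a<a'$, strictly between the lower and upper limits. The increments of $V(x_t)$ tend to zero. So there are arbitrarily late $t_0<t_1$ with
$$V(x_{t_0})\ge a'-o(1),\qquad V(x_s)\in[a,a']\ \ (t_0\le s<t_1),\qquad V(x_{t_1})<a.$$
By (11),
$$x_{t_1}=\frac1{N_{t_1}}\Big(N_{t_0}x_{t_0}+\sum_{t_0\le s<t_1}\alpha_s\Big)+o(1).$$
Concavity, uniform continuity and (13) give $V(x_{t_1})\ge\min\{a',a+\kappa\}-o(1)$, a contradiction.

*Step 3: the limit $v$ is $V^\star$.* Suppose $V^\star-v=3\delta>0$. By (13), $V(\alpha_t)\ge v-o(1)$. By (11) and concavity, $t^{-1}\sum_{s\le t}V(\alpha_s)\le v+o(1)$. Therefore $V(\alpha_t)\le v+\delta$ on a set of rounds of density one.

At late rounds in this set, $U_t(\alpha^\star)-U_t(\alpha_t)\ge\delta$. This forces $\lambda_t>0$, and (9) gives $\sum_i\alpha_i^\star\alpha_{t,i}/x_{t,i}\ge e^{\delta/\Lambda}$. A set of density one has logarithmic density one, so (11) yields
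$$\sum_i\alpha_i^\star\log n_{t,i}\ge(e^{\delta/\Lambda}-o(1))\log t.$$
This contradicts $n_{t,i}\le N_t$. Thus $V(x_t)\to V^\star$, and (13) gives $V(\alpha_t)\to V^\star$. ∎

### B.4 Proof of Theorem 2(b) and sharpness of the floor

Let arm 1 emit the basis vector $e_k$ with probability $S^\circ_{kk}$. Let arm 2 emit a uniformly random basis vector. For every Rényi order, arm 2 alone is optimal and arm 1 alone is strictly worse.

Condition on the event, of positive probability, that all warm-start samples of arm 2 equal $e_1$ and the stream of arm 1 begins $e_2,e_1$. Let $\alpha_t^\circ$ be the weights used at round $t$ if arm 1 was pulled in all earlier rounds. Given the streams, arm 2 is never pulled with probability $\prod_t\alpha^\circ_{t,1}$. It suffices to show that, almost surely, each factor is positive and $\sum_t\alpha_{t,2}^\circ<\infty$. Then the product is positive, and regret on this event is linear because $\alpha_t^\circ\to(1,0)$.

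**Lemma 3.** *For every order $q\in(0,\infty)$ and every ridge, $\alpha^\circ_{t,1}>0$. Almost surely, $\alpha^\circ_t=(1,0)$ at all sufficiently late rounds with $\lambda_t=0$.*

*Proof.* Each $H_q$ is strictly Schur-concave. If $n_1=1$, then $K=I$ and the maximizer is $(1/2,1/2)$. Otherwise $\widehat S_1$ has rank at least two.

At $\alpha=(0,1)$, the spectrum of $R$ consists of $1+\lambda/M$, then $M-1$ copies of $\lambda/M$, then zeros. At $\alpha=(1,0)$, it consists of $\sigma_k+\lambda/n_1$ for $k\le n_1$, then zeros. Here the $\sigma_k$ are the nonzero eigenvalues of $\widehat S_1$, padded with zeros. Since $n_1\ge M$, the first spectrum strictly majorizes the second. So $(0,1)$ is not a maximizer.

At late rounds $e_1$ is the top eigenvector of $\widehat S_1$. Then $(1-\alpha_2)\widehat S_1+\alpha_2e_1e_1^\top$ strictly majorizes $\widehat S_1$ for every $\alpha_2>0$. This proves the second claim. ∎

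Now take $q=1$ and a late round with $\lambda_t>0$. The slope of $H(\widehat S_\alpha)$ in $\alpha_2$ at zero is $-\log(\widehat S_1)_{11}-H(\widehat S_1)$, which tends to $-c_d$. For $\alpha=\alpha^\circ_t$, concavity, (2) and (3) give
$$H(\widehat S_1)-\tfrac12c_d\alpha_2\ \ge\ H(\widehat S_\alpha)\ \ge\ U(\alpha)\ \ge\ U(x)\ \ge\ (1-x_2)H(\widehat S_1)-2\sqrt{d\Lambda/N}.$$
Thus $\alpha_2=O(t^{-1/2})$, so $w=O(t^{-1/2})$ and $\widehat S_\alpha=S^\circ+O(\ell_t)$. Lemma 2 gives $g_2-g_1=-c_d+O(t^{-1/2}\log t)$. By (4), for large $t$,
$$\alpha^\circ_{t,2}\le\frac Mt\exp\Big(-\frac{c_d-t^{-1/3}}{\lambda_t}\Big)\le\frac{eM}t\,e^{-c_d/\lambda_t}+Me^{-c_dt^{1/3}/2}.$$
The two terms cover the cases $\lambda_t\ge t^{-1/3}$ and $\lambda_t<t^{-1/3}$. If (5) fails, the bound is summable, which proves Theorem 2(b).

For a constant $\lambda>0$, the same estimate and (4) give $\alpha^\circ_{t,2}/x_{t,2}\to e^{-c_d/\lambda}$. So the floor in Theorem 1 is sharp. ∎

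### B.5 Proof of Corollary 1

Necessity follows from Theorem 2(b), because $c_d\to\infty$.

For sufficiency, the data at any round span a finite-dimensional space, so Proposition 1 and (10) apply. We use the standard inequalities
$$\sum_i\alpha_iH(X_i)\le H\Big(\sum_i\alpha_iX_i\Big)\le\sum_i\alpha_i\big(H(X_i)-\log\alpha_i\big),\tag{14}$$
and Klein's inequality $H(X)\le-\operatorname{Tr}X\log Y$, for density operators.

By Klein's inequality and the strong law, $H(S_{i,n})\le-\operatorname{Tr}S_{i,n}\log S_i\to H(S_i)$. So $L=\log m+\sup_{i,n}H(S_{i,n})$ is almost surely finite. By (10) and (14), $\alpha_{t,i}\ge x_{t,i}e^{-L/\lambda_t}$. By (11), which does not involve the dimension, every arm is pulled infinitely often. It remains to show that $V$ is continuous and $\varepsilon_t\to0$, since Steps 1–3 of B.3 then apply unchanged.

Fix $\alpha$. The same argument gives $\limsup H(\widehat S_\alpha)\le V(\alpha)$. Also $\widehat S_\alpha\to S_\alpha$ in Hilbert–Schmidt norm, so the ordered eigenvalues converge, and Fatou's lemma gives $\liminf H(\widehat S_\alpha)\ge V(\alpha)$.

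Two weight vectors at total variation distance $\tau$ share a common component of mass $1-\tau$. By (14), their empirical entropies differ by at most $\tau L+H_{\rm bin}(\tau)$, where $H_{\rm bin}$ is the binary entropy. The analogous bound holds for $V$. Convergence on a countable dense set therefore gives uniform convergence.

Finally, $b\le\Lambda/\min_in_i\to0$, and subadditivity of $\log\det(I+\cdot)$ gives $J_b(\widehat S_\alpha)\le\sum_iJ_b(\widehat S_i)$. For $b\le1$, an eigenvalue $y$ contributes at most $\min\{2\sqrt{by},\,y(2-\log y)\}$ to $J_b$. Use the first bound for the $k$ largest eigenvalues of $\widehat S_i$ and the second for the rest. The first part tends to zero. The second tends to the corresponding tail sum for $S_i$, because the entropy and each eigenvalue converge. Letting $k\to\infty$ gives $\sup_\alpha J_b(\widehat S_\alpha)\to0$. By (3), $\varepsilon_t\to0$. ∎

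## Appendix C: Proofs for Section 5.2

### C.1 Proof of Theorem 3

Implied constants may depend on the sample path. By Theorem 2 and uniqueness, $x_t,\alpha_t\to\alpha^\star$, every $\widehat S_i\to S_i$, and $b\to0$. Hence Lemma 2 eventually applies with a fixed $\sigma$, and $-\operatorname{Tr}\widehat S_i\log\widehat S_{\alpha_t}\to V^\star-\Gamma_i$.

*Inactive arms.* Let $j$ maximize $\alpha_{t,j}/x_{t,j}$, so that $b_j=b$, and let $k\in\mathcal A$. By (8) and (12), $0\le g_j-g_k\le-\Gamma_j+o(1)$. So $j\in\mathcal A$ for large $t$, and therefore $w=O(1/t)$. The error in Lemma 2 is then $O(\log t/t)$ for all arms. For $i\notin\mathcal A$,
$$\frac{\alpha_{t,i}}{x_{t,i}}=\frac{\alpha_{t,k}}{x_{t,k}}\,e^{(g_i-g_k)/\lambda_t}\to\theta_i .$$
Now (11) proves (a). It also shows that
$$u_t:=\sum_{i\notin\mathcal A}(\alpha_{t,i}+x_{t,i})\le t^{\theta-1+o(1)}.$$

*Active arms.* Put $z_t=\alpha_t-\alpha^\star$, $y_t=x_t-\alpha^\star$ and $\zeta_t=\ell_t+u_t$. For $i\in\mathcal A$, Lemma 1 gives $\widehat S_i=S_i+O(\ell_t)$ and $\widehat S_{\alpha_t}=S_{\alpha_t}+O(\zeta_t)$. Expanding (8) gives
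$$\lambda_t\frac{z_{t,i}-y_{t,i}}{\alpha_i^\star}+(Qz_t)_i=V^\star-\mu+O\big(\|z_t\|^2+\|y_t\|^2+\zeta_t\big),\qquad i\in\mathcal A .$$
Form $\bar z_t$ from $z_t$ by moving the inactive mass to one active coordinate. Then $\bar z_t$ is supported on $\mathcal A$, has zero sum, and equals $z_t+O(u_t)$. Multiply the display by $\bar z_{t,i}$ and sum over $\mathcal A$. The term $V^\star-\mu$ cancels. When $\bar z_t\neq0$, Cauchy–Schwarz gives
$$(\lambda_t+h)\|\bar z_t\|_\star\le\lambda_t\|y_t\|_\star+O\big(\|z_t\|_\star^2+\|y_t\|_\star^2+\zeta_t\big).$$
Since $y_t,z_t\to0$, we obtain in all cases
$$\|z_t\|_\star\le(\gamma+o(1))\|y_t\|_\star+O(\zeta_t).\tag{15}$$

*Summation.* Let $a_t=\sum_{s<t}\|z_s\|_\star$. By (11), $\|y_t\|_\star\le a_t/t+O(\ell_t)$. For any $\gamma'>\gamma$, eventually $a_{t+1}\le(1+\gamma'/t)a_t+O(\zeta_t)$. Hence
$$a_t=O\Big(t^{\gamma'}\Big(1+\sum_{s<t}s^{-\gamma'}\zeta_s\Big)\Big).$$
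Substituting into (15) and letting $\gamma'\downarrow\gamma$ gives $\|z_t\|_\star\le t^{\max\{\gamma,1/2,\theta\}-1+o(1)}$.

Taylor's formula gives $r_t=O(u_t+\|z_t\|_\star^2)$, and summing proves the upper bound in (b). Concavity gives $r_t\ge\sum_i\Gamma_i\alpha_{t,i}$. If $\theta>0$, some inactive arm has $\alpha_{t,i}=t^{\theta-1+o(1)}$, which gives the matching lower bound. If $\theta=0$ and $\mathcal A\ne[m]$, use $\mathrm{Reg}_T\ge r_1>0$.

In case (c), $\zeta_t=\ell_t$ and we can take $\gamma'<1/2$. Then $a_t=O(t\ell_t)$ and $r_t=O(\ell_t^2)$, which sums to $O(\log T\log\log T)$. ∎

### C.2 Proof of Theorem 4

Here all constants depend only on $(m,d,M,\lambda)$.

*Estimation error.* Put $\pi=e^{-c_d/\lambda}$. By the floor,
$$\mathbb E\Big[\frac1{n_{t+1,i}}\,\Big|\,\text{past}\Big]=\frac1{n_{t,i}}-\frac{\alpha_{t,i}}{n_{t,i}(n_{t,i}+1)}\le\frac1{n_{t,i}}\Big(1-\frac\pi{2N_t}\Big).$$
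So $\mathbb E[1/n_{t,i}]\le Ct^{-\pi/2}$. Let $Z_i=\sup_nn^{1/4}\|S_{i,n}-S_i\|_F$. Entrywise Hoeffding bounds and a union bound over $n$ give $\mathbb EZ_i\le C$.

The Fannes–Audenaert inequality (Audenaert, 2007) states that $|H(S)-H(S')|\le\tau\log(d-1)+H_{\rm bin}(\tau)$, where $\tau=\frac12\|S-S'\|_1$. In particular, $|H(S)-H(S')|\le C\|S-S'\|_F^{1/2}$. With (3), this gives $\varepsilon_t\le C\sum_i(1+Z_i^{1/2})n_{t,i}^{-1/8}$. By Cauchy–Schwarz and Jensen,
$$\mathbb E\varepsilon_t\le Ct^{-a},\qquad a=\pi/16.\tag{16}$$

*Upper bound.* By (9), $\sum_i\alpha_i^\star\alpha_{t,i}/x_{t,i}\ge1+(r_t-2\varepsilon_t)/\lambda$. Divide by $N_t$, sum over $t\le T$ and take expectations. By the harmonic-sum identity in Lemma 1, the left side is at most $1+\log N_{T+1}$. Also $\sum_{t\le T}1/N_t\ge\log(N_{T+1}/N_1)$. With (16), we get
$$\sum_{t\ge1}\mathbb Er_t/t\le C.\tag{17}$$

Let $\bar r_t=\mathbb E\,\mathrm{Reg}_t/t$. We have $\mathbb E\|x_{t+1}-t^{-1}\sum_{s\le t}\alpha_s\|\le Ct^{-1/2}$. So (13), concavity and Hölder continuity give $\mathbb Er_{t+1}\le\bar r_t+Ct^{-a}$. Hence $\bar r_{t+1}\le\bar r_t+Ct^{-1-a}$, and $\bar r_T\le\bar r_t+Ct^{-a}$ for all $t\le T$. Divide by $t$ and sum. By (17),
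$$\bar r_T\log T\le\sum_{t\le T}\frac{\bar r_t}t+C\le2\sum_s\frac{\mathbb Er_s}s+C\le C'.$$

*Lower bound.* Let $\eta=\lambda/(16\log T)$, with $T$ large enough that $\eta\le1/8$. Arm 1 emits $e_1$ with probability $1/4+\eta$, and every other arm emits it with probability $1/4$. All remaining samples equal $e_2$. Then $V(\alpha)=H_{\rm bin}(1/4+\eta\alpha_1)$, whose slope in $\alpha_1$ lies in $[\eta/2,2\eta]$.

Let $\delta_t=|\alpha_{t,1}-x_{t,1}|$. Pinsker's inequality and (2) give
$$2\lambda\delta_t^2\le U_t(\alpha_t)-U_t(x_t)\le2\eta\delta_t+2\varepsilon_t,$$
so $\delta_t\le\eta/\lambda+\sqrt{\varepsilon_t/\lambda}$. The expected increment of $x_{t,1}$ is at most $\mathbb E\delta_t/N_{t+1}$. By (16),
$$\mathbb Ex_{T+1,1}\le\mathbb Ex_{t_0,1}+\tfrac1{16}+Ct_0^{-a/2}.$$
Fix $t_0$ so that the last term is at most $1/16$.

When $\eta=0$, uniqueness of the maximizer makes the arms exchangeable, so $\mathbb Ex_{t_0,1}=1/m\le1/2$. Introducing $\eta$ changes the law of the first $t_0$ rounds by at most $(M+t_0)\eta$ in total variation. Thus $\mathbb Ex_{T+1,1}\le11/16$ for large $T$. It follows that $\sum_{t\le T}\mathbb E\alpha_{t,1}\le3T/4$, and so $\mathbb E\,\mathrm{Reg}_T\ge\eta T/8$. ∎

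## Appendix D: Proof of Theorem 5

Consistency for $q=1$ and $\lambda>0$ is Theorem 2(a).

**(a)** Use the instance and event of B.4. By Lemma 3, it suffices to show that $\alpha_t^\circ=(1,0)$ eventually. The lemma already gives this for $\lambda=0$, so let $q>1$.

Attach to sample $j$ the vector $\psi_j=(\phi_j,\sqrt\lambda f_j)$, where the $f_j$ are orthonormal. Let $Y_i$ be the average of $\psi_j\psi_j^\top$ over the samples of arm $i$. Then $R$ and $\alpha_1Y_1+\alpha_2Y_2$ have the same nonzero spectrum. So the algorithm minimizes the convex function $\operatorname{Tr}(\alpha_1Y_1+\alpha_2Y_2)^q$. Its slope in $\alpha_2$ at $(1,0)$ is
$$q\big(\operatorname{Tr}Y_1^{q-1}Y_2-\operatorname{Tr}Y_1^q\big).$$

The eigenvalues of $Y_1$ are $\sigma_k+\lambda/n_1$ for $k\le n_1$, as in Lemma 3, and zeros. Since $n_1(\lambda/n_1)^q\to0$,
$$\operatorname{Tr}Y_1^q\to\operatorname{Tr}(S^\circ)^q<(p^\circ)^{q-1}.$$

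Suppose that $k$ samples of arm 1 equal $e_1$. The normalized sum of their vectors $\psi_j$ is an eigenvector of $Y_1$ with eigenvalue $(k+\lambda)/n_1\to p^\circ$. Its squared inner product with each $\psi_j$ of arm 2 is $k/(k+\lambda)\to1$. Hence $\liminf\operatorname{Tr}Y_1^{q-1}Y_2\ge(p^\circ)^{q-1}$. The slope is eventually positive, so $\alpha^\circ_t=(1,0)$.

**(b)** For $0<q<1$, scaling gives $y^q=\kappa_q\int_0^\infty\log(1+y/s)s^{q-1}ds$ for a constant $\kappa_q>0$. By (6), the algorithm maximizes
$$\operatorname{Tr}R^q=\lambda^qN^{1-q}\sum_i\alpha_i^qx_i^{1-q}+\kappa_q\int_0^\infty\log\det(I+A(s))\,s^{q-1}ds .$$
The second term is concave in $\alpha$. By (7) it lies between $0$ and $\operatorname{Tr}\widehat S_\alpha^q\le d$. The first term has infinite inward slope at the boundary, so all $\alpha_{t,i}>0$. Comparing the maximizer with $\alpha=x$ gives
$$1-\sum_i\alpha_i^qx_i^{1-q}\le d\lambda^{-q}N^{q-1}.$$

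The refined Young inequality of Kittaneh and Manasrah (2010) states that, for $u,v\ge0$,
$$qu+(1-q)v-u^qv^{1-q}\ge\min\{q,1-q\}(\sqrt u-\sqrt v)^2.$$
Also $\|\alpha-x\|_1^2\le4\sum_i(\sqrt{\alpha_i}-\sqrt{x_i})^2$. Together these give the deterministic bound $\|\alpha_t-x_t\|_1\le Ct^{-(1-q)/2}$.

Let $\chi_t$ be the indicator vector of $I_t$. Then
$$x_{t+1}-x_t=\frac{\alpha_t-x_t}{N_{t+1}}+\frac{\chi_t-\alpha_t}{N_{t+1}}.$$
The first terms are absolutely summable. The second are martingale differences with summable variances. So $x_t$ and $\alpha_t$ converge almost surely to a common limit $x_\infty$. Moreover, uniformly over the history before round $t$,
$$\mathbb E\big[\|x_\infty-x_t\|_1\,\big|\,\text{history}\big]\le Ct^{-(1-q)/2}.$$

Because all weights are positive, every finite sequence of arms has positive probability. For large $t$, the frequencies $x_t$ can therefore be placed arbitrarily near any given point of $\Delta_m$. By Markov's inequality, $x_\infty$ then stays near that point with positive probability. So its law has full support. Regret is thus linear with positive probability on every instance whose score is not constant on $\Delta_m$. ∎
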